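\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short proof, and a correction, of the central limit theorem for a measure of non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez measure the non-convexity of a compact set $S\subset\R^d$ by the mean proportion of a random simplex that lies outside $S$. They propose an estimator and state that it is consistent and asymptotically normal. We derive both properties from a single expansion, by an elementary argument valid for every compact set of positive measure. Their central limit theorem is false as printed: the variance has to be changed, and the volume of $S$ has to be estimated fast enough. We prove the corrected theorem and give counterexamples to the printed one in every dimension. We also show that the limit is non-degenerate whenever $S$ has an interior point.
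\end{abstract}

\noindent{\it Keywords:} convexity measure, random simplex, set estimation, $U$-statistic

\section{Introduction}

Convexity is a common assumption in set estimation and a common descriptor in shape analysis. In both fields it is useful to have a number that says how badly a set fails to be convex. If the set is known only through a random sample, this number has to be estimated, and inference requires the limit law of the estimator.

\

\noindent\emph{Measures of non-convexity based on random points.} One can ask how often a segment or a simplex with random vertices in $S$ is contained in $S$. This leads to the Beer index and its higher-order versions, see \cite{BJVW}. Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez \cite{CFMP} consider instead the mean proportion $\cL(S)$ of the simplex that falls outside $S$, and estimate it by counting sample points in sample simplices. Their Theorem 4.4 asserts consistency. Their main result, Theorem 4.5, asserts asymptotic normality. (All our references to \cite{CFMP} concern the arXiv version of November 2022.)

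Their argument has three stages. A Vapnik--Chervonenkis inequality, with a cut-off for small simplices, compares the estimator with a $U$-statistic that depends on $S$. The central limit theorem for $U$-statistics is applied to the latter. A tightness argument in a space of continuous functions then deals with the unknown volume of $S$.

\

\noindent\emph{$U$-statistics with infinite variance.} Up to the volume factor, the estimator is already a $U$-statistic, of degree $d+2$. Its kernel appears in \cite[Remark 3]{CFMP}, where it is used to suggest an alternative estimator. This kernel is not square integrable in general, so we combine Hoeffding's projection \cite{H48} with one truncation. That technique is classical; see \cite{GZ,KB,BJZ} for much finer results on kernels with few moments. We prove the little that we need.

\

\noindent\emph{Contributions of this work.} We replace the three stages by one application of the projection method. Apart from two short lemmas, both proved here, we use only the central limit theorem for bounded iid variables. No empirical process theory or weak convergence of processes is needed.

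The computation also shows that \cite[Theorem 4.5]{CFMP} cannot be proved as printed, because it is false. What we prove is its corrected form, for the same estimator and a larger class of sets. Sections \ref{sec:back} and \ref{sec:measure} contain the definitions, Section \ref{sec:est} the results and Section \ref{sec:con} some final comments. Appendix A contains the complete proof of consistency and asymptotic normality. Appendix B, on which that proof does not depend, treats the counterexamples and the positivity of the variance.

\section{Some background}\label{sec:back}

\noindent\textit{Some notation}. We write $\mu$ for Lebesgue measure on $\R^d$, $d\ge1$, and $d_\mu(A,C)$ for the measure of the symmetric difference of $A$ and $C$. The set of points within distance $\eps$ of $A$ is $B(A,\eps)$. The open simplex with vertices $x_1,\dots,x_{d+1}$ is $\Delta(x_1,\dots,x_{d+1})$. Throughout, $S\subset\R^d$ is compact with $\mu(S)>0$, and $X_0,X_1,\dots$ are independent and uniform on $S$. The sample is $\aleph_n=\{X_1,\dots,X_n\}$, and $\Delta$ stands for $\Delta(X_1,\dots,X_{d+1})$.

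\

\noindent\textit{$U$-statistics}. For a function $f$ of $m\le n$ variables, not necessarily symmetric, $U_nf$ is the average of $f(X_{i_1},\dots,X_{i_m})$ over all ordered $m$-tuples of distinct indices in $\{1,\dots,n\}$. Expectations and norms of $f$ are those of $f$ evaluated at independent uniform points of $S$.

\section{The measure of non-convexity}\label{sec:measure}

Following \cite{CFMP}, let
\[
h(X_1,\dots,X_{d+1})=1-\frac{\mu(\Delta\cap S)}{\mu(\Delta)},\qquad \cL(S)=\E h,
\]
and put $h_1(x)=\E h(x,X_2,\dots,X_{d+1})$ and $\xi_1=\Var h_1(X_1)$. We write $\theta=1-\cL(S)$. If $S$ contains a ball then $\theta>0$, because all the vertices fall in that ball with positive probability.

We need one more function,
\[
q(x)=\mu(S)\,\E\left[\frac{\I_{\{x\in\Delta\}}}{\mu(\Delta)}\right].
\]
To interpret it, let $(\lambda_1,\dots,\lambda_{d+1})$ be uniform on $\{\lambda_i\ge0,\ \sum_i\lambda_i=1\}$ and independent of the $X_i$. Given the vertices, the point
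\begin{equation}\label{Y}
Y=\lambda_1X_1+\dots+\lambda_{d+1}X_{d+1}
\end{equation}
is uniform on $\Delta$. Hence $Y$ has density $q/\mu(S)$, and $\cL(S)=\Pb(Y\notin S)$.

\section{Estimation of $\cL(S)$ and theoretical results}\label{sec:est}

Let $S_n$ be an estimator of $S$ of finite measure, and let $n\ge d+2$. For a set $I$ of $d+1$ indices in $\{1,\dots,n\}$, let $\Delta_I$ be the open simplex with vertices $X_i$, $i\in I$. The estimator of \cite{CFMP} is
\begin{equation}\label{est}
\hat\cL_n(S_n)=1-\binom{n}{d+1}^{-1}\sum_{I}\frac{\#\{j\le n:\ j\notin I,\ X_j\in\Delta_I\}\;\mu(S_n)}{(n-d-1)\,\mu(\Delta_I)}.
\end{equation}
The choice $S_n=S$ covers the case of known volume. The auxiliary $U$-statistic of \cite{CFMP} is $\cL_n(S)=U_nh$. We denote the relative error in the volume by
\[
\eta_n=\frac{\mu(S_n)}{\mu(S)}-1,\qquad\text{so that}\qquad |\eta_n|\le \frac{d_\mu(S,S_n)}{\mu(S)}.
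\]
The set $S_n$ may depend on the sample in any way.

\subsection{Consistency}

\begin{theorem}\label{th:cons}
Let $S\subset\R^d$ be compact with $\mu(S)>0$, and let $\aleph_n$ be an iid uniform sample on $S$. If $\eta_n\to0$ in probability, in particular if $d_\mu(S,S_n)\to0$ a.s., then $\hat\cL_n(S_n)\to\cL(S)$ in probability.
\end{theorem}

Uniformity is not mentioned in the statement of \cite[Theorem 4.4]{CFMP}. It is used in the proof given there, and Proposition \ref{pr:counter} shows that it cannot be dropped.

\subsection{Asymptotic normality}

\begin{theorem}\label{th:clt}
Let $S\subset\R^d$ be compact with $\mu(S)>0$, and let $\aleph_n$ be an iid uniform sample on $S$. Put
\[
\varphi=(d+1)h_1-q,\qquad \sigma^2=\Var\varphi(X_1).
\]
Then $\varphi(X_1)$ is bounded and, for every estimator $S_n$,
\begin{multline}\label{exp}
\sqrt n\big(\hat\cL_n(S_n)-\cL(S)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\varphi(X_i)-\E\varphi\big)\\
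-\big(\theta+o_P(1)\big)\sqrt n\,\eta_n+O_P(n^{-1/6}).
\end{multline}
In particular, if $\sqrt n\,\eta_n\to0$ in probability, then
\begin{equation}\label{clt}
\sqrt n\big(\hat\cL_n(S_n)-\cL(S)\big)\to N(0,\sigma^2)\quad\text{in distribution}.
\end{equation}
Moreover, $\sqrt n(\cL_n(S)-\cL(S))\to N(0,(d+1)^2\xi_1)$ in distribution.
\end{theorem}

The two terms of $\varphi$ correspond to the two roles of an observation in \eqref{est}. It can be one of the $d+1$ vertices, or it can be the point that is counted.

\begin{remark}\label{rem:rate}
Suppose that $S$ is the closure of its interior, and that every boundary point lies on the boundary of an open ball of radius $r$ contained in $S$ and of another contained in $S^c$. The $r$-convex hull $S_n$ of the sample then satisfies $\E\, d_\mu(S,S_n)=O(n^{-2/(d+1)})$ \cite[Lemma 1]{APR}. So \eqref{clt} holds for this estimator when $d=2$. Under the same assumptions, \cite[Theorem 2]{APR} provides a volume estimator with $\E|\hat V-\mu(S)|=O(n^{-(d+3)/(2d+2)})$. Only the number $\mu(S_n)$ enters \eqref{est}, and with $\hat V$ in its place \eqref{clt} holds in every dimension.
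\end{remark}

The limit is non-degenerate for all the sets allowed in \cite[Theorem 4.5]{CFMP}, and also for convex bodies.

\begin{proposition}\label{pr:pos}
If $S$ has an interior point, then $\sigma^2>0$.
\end{proposition}

\subsection{Why are the corrections needed?}

Theorem 4.5 of \cite{CFMP} concerns a non-convex compact set equal to the closure of its interior. It claims \eqref{clt} with $d^2\xi_1$ in place of $\sigma^2$, and the only standing assumption on $S_n$ is that $d_\mu(S,S_n)\to0$ a.s. Each of the first two items below contradicts this claim.

\begin{proposition}\label{pr:counter}
Let $d\ge1$ and $S=\{x\in\R^d:a\le\|x\|\le1\}$, with $0<a<1$.
\begin{enumerate}
\item If $a$ is small enough, then $\sigma^2>(d+1)^2\xi_1\ge d^2\xi_1$. Thus $d^2\xi_1$ is not the limit variance, even when the volume is known.
\item If $S_n=B(\aleph_n,1/\log n)$, then $d_\mu(S,S_n)\to0$ a.s., but $\sqrt n(\hat\cL_n(S_n)-\cL(S))\to-\infty$ in probability.
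\item There is a non-uniform sampling distribution with support $S$ under which $\hat\cL_n(S)$ converges in probability to a negative number.
\end{enumerate}
\end{proposition}

\begin{remark}
The discrepancy in the variance is more than a misprint of $d$ for $d+1$. The argument in \cite{CFMP} relies on $\sqrt n(\hat\cL_n(S)-\cL_n(S))\to0$. The exponential bound used for this purpose no longer tends to zero when the deviation $\epsilon$ is replaced by $\epsilon/\sqrt n$. In fact, by \eqref{Uk} and \eqref{Uh} below, this difference converges in distribution to $N(0,\Var q(X_1))$.
\end{remark}

\section{Concluding remarks}\label{sec:con}

Expansion \eqref{exp} separates the error of counting from the error of estimating the volume. When $\theta>0$, it shows that $\hat\cL_n(S_n)$ is $\sqrt n$-consistent if and only if $\mu(S_n)$ is. If $\eta_n$ is exactly of order $n^{-1/2}$, the limit depends on its joint behaviour with the sum in \eqref{exp}, and so on the set estimator chosen.

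For a convex body, $h_1=0$ on $S$ and $\sigma^2=\Var q(X_1)>0$. A test of convexity could therefore be based on \eqref{clt}. It would require an estimator of $\sigma^2$, which we have not studied.

\section*{Appendix A}

Here we prove Theorems \ref{th:cons} and \ref{th:clt}. Both are unaffected by a common dilation of $S$, $S_n$ and the sample, so we assume that $\mu(S)=1$.

\begin{lemma}\label{lem:geo}
We have $\E[\mu(\Delta)^{-1/2}]<\infty$, and $q\le(d+1)^d$ almost everywhere.
\end{lemma}

\begin{proof}
Write $d!\,\mu(\Delta)=H_1\cdots H_d$, where $H_j$ is the distance from $X_{j+1}$ to the affine hull of $X_1,\dots,X_j$.\footnote{This is a standard way to bound negative moments of the volume. See, for instance, \cite[Proposition 7.2]{PSX}.} That hull lies in a hyperplane, and the part of $S$ within distance $t$ of a hyperplane has measure at most $ct$, with $c=2\diam(S)^{d-1}$. Hence
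\[
\E\big[H_j^{-1/2}\mid X_1,\dots,X_j\big]\le1+\int_1^\infty cs^{-2}\,ds=1+c.
\]
Integrating out $X_{d+1},\dots,X_2$ in turn gives $\E[\mu(\Delta)^{-1/2}]\le\sqrt{d!}\,(1+c)^d$.

Next, condition on the weights in \eqref{Y}. One of them satisfies $\lambda_j\ge1/(d+1)$, so $\lambda_jX_j$ has density at most $(d+1)^d$. Adding the other, independent, summands and averaging over the weights both preserve this bound. Since $q$ is the density of $Y$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $f$ be a function of $m$ variables with $\|f\|_{3/2}<\infty$. Let $f_j(x)$ be its expectation when the $j$th argument is fixed at $x$. Then
\[
U_nf=\E f+\frac1n\sum_{i=1}^n\sum_{j=1}^m\big(f_j(X_i)-\E f\big)+O_P(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
The remainder equals $U_n\tilde f$, where
\[
\tilde f(x_1,\dots,x_m)=f(x_1,\dots,x_m)-\sum_{j=1}^mf_j(x_j)+(m-1)\E f.
\]
The map $g\mapsto\tilde g$ is linear, and $\|\tilde g\|_p\le2m\|g\|_p$ for $p\ge1$ by Jensen's inequality. In particular,
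\begin{equation}\label{L1}
\E|U_n\tilde g|\le2m\|g\|_1.
\end{equation}
Now let $g$ be square integrable. Given any one of its arguments, $\tilde g$ has conditional mean zero. Two terms of $U_n\tilde g$ that share at most one index are therefore orthogonal, as one sees by conditioning on the shared variable, if any. The proportion of pairs of terms that share two or more indices is at most $\binom m2\frac{m(m-1)}{n(n-1)}\le m^4/n^2$. By the Cauchy--Schwarz inequality, $\E(U_n\tilde g)^2\le m^4\|\tilde g\|_2^2/n^2$, and so
\begin{equation}\label{L2}
\E|U_n\tilde g|\le2m^3\|g\|_2/n.
\end{equation}
We may assume that $\|f\|_{3/2}=1$. With $t=n^{4/3}$,
\[
\|f\,\I_{\{|f|>t\}}\|_1\le t^{-1/2}=n^{-2/3},\qquad \|f\,\I_{\{|f|\le t\}}\|_2\le t^{1/4}=n^{1/3}.
\]
Applying \eqref{L1} to the first piece and \eqref{L2} to the second gives $\E|U_n\tilde f|\le4m^3n^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:cons} and \ref{th:clt}]
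Define
\[
k(x_0,x_1,\dots,x_{d+1})=\frac{\I_{\{x_0\in\Delta(x_1,\dots,x_{d+1})\}}}{\mu(\Delta(x_1,\dots,x_{d+1}))},
\]
with $k=0$ if the simplex is degenerate. Each count in \eqref{est} is a sum of $n-d-1$ indicators, and $k$ is symmetric in its last $d+1$ arguments. Therefore $\hat\cL_n(S_n)=1-\mu(S_n)U_nk$, that is,
\begin{equation}\label{id}
\hat\cL_n(S_n)-\cL(S)=(\theta-U_nk)-\eta_nU_nk.
\end{equation}
Evaluate $k$ at $(X_0,\dots,X_{d+1})$ and integrate over $X_0$. This gives
\[
\E[k\mid X_1,\dots,X_{d+1}]=1-h,\qquad \E[k^{3/2}\mid X_1,\dots,X_{d+1}]\le\mu(\Delta)^{-1/2}.
\]
Thus $\E k=\theta$, and $\|k\|_{3/2}<\infty$ by Lemma \ref{lem:geo}. Also $\E[k\mid X_j]=1-h_1(X_j)$ for $1\le j\le d+1$, while $\E[k\mid X_0]=q(X_0)$. Lemma \ref{lem:proj} yields
\begin{equation}\label{Uk}
\theta-U_nk=\frac1n\sum_{i=1}^n\big(\varphi(X_i)-\E\varphi\big)+O_P(n^{-2/3}).
\end{equation}
The summands are iid and centred. They are bounded, by Lemma \ref{lem:geo} and because $0\le h_1\le1$. Hence $U_nk\to\theta$ in probability, and \eqref{id} proves Theorem \ref{th:cons}.

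Substituting \eqref{Uk} into \eqref{id} gives \eqref{exp}. The classical central limit theorem and Slutsky's theorem then give \eqref{clt}. The last assertion follows in the same way from Lemma \ref{lem:proj} applied to $h$:
\begin{equation}\label{Uh}
\cL_n(S)-\cL(S)=\frac{d+1}n\sum_{i=1}^n\big(h_1(X_i)-\cL(S)\big)+O_P(n^{-2/3}).\qedhere
\end{equation}
\end{proof}

\section*{Appendix B}

Here we prove the two complementary propositions.

\begin{proof}[Proof of Proposition \ref{pr:counter}]
1. By Lemma \ref{lem:geo} and scaling, $Y$ has density at most $(d+1)^d/\mu(S)$. Since $0\le h_1\le1$,
\[
\xi_1\le\E h_1=\cL(S)=\Pb(\|Y\|<a)\le\frac{(d+1)^da^d}{1-a^d}.
\]
So $\xi_1\to0$ and $\theta\to1$ as $a\to0$.

Let $v=\E\|X_1\|^2$. Comparison with the unit ball gives $v\ge d/(d+2)\ge1/3$. The $X_i$ are centred and $\E\lambda_i^2=2/((d+1)(d+2))$, so
\[
\E\big[q(X_1)\|X_1\|^2\big]=\E\big[\|Y\|^2\,\I_{\{Y\in S\}}\big]\le\E\|Y\|^2=\frac{2v}{d+2}\le\frac{2v}3.
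\]
As $\E q(X_1)=\theta$, we obtain $\Cov(q(X_1),\|X_1\|^2)\le-(\theta-2/3)/3$ once $\theta>2/3$. Since $\Var\|X_1\|^2\le1/4$, the triangle and Cauchy--Schwarz inequalities give
\[
\sigma\ge\sqrt{\Var q(X_1)}-(d+1)\sqrt{\xi_1}\ge\frac23\Big(\theta-\frac23\Big)-(d+1)\sqrt{\xi_1}.
\]
The right side tends to $2/9$ as $a\to0$, whereas $\xi_1\to0$.

2. Put $\eps_n=1/\log n$. Cover $S$ by $O(\eps_n^{-d})$ balls of radius $\eps_n/4$ centred in $S$. Each has probability at least $c\,\eps_n^d$, for some $c>0$ depending on $S$. By the Borel--Cantelli lemma, almost surely each of them contains a sample point for all large $n$. In that case $B(S,\eps_n/2)\subset S_n\subset B(S,\eps_n)$. Hence $d_\mu(S,S_n)\to0$, and eventually $\eta_n\ge c'/\log n$ with $c'>0$. The claim follows from \eqref{exp}, since $\theta>0$.

3. Sample from the equal mixture of the uniform distributions on $S$ and on a ball $B\subset S$. The density is bounded, so $k$ still has a finite moment of order $3/2$. The proof of Lemma \ref{lem:proj} applies to any iid sample. Together with the law of large numbers, it gives $\hat\cL_n(S)\to1-\mu(S)\E k$ in probability, the expectation being taken under the mixture. With probability $2^{-d-2}$, all the arguments of $k$ come from the second component. Thus $\E k\ge2^{-d-2}/\mu(B)$, and the limit is negative if $B$ is small.
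\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pos}]
Assume that $\mu(S)=1$. We must show that $\psi=d+1-\varphi=q+(d+1)(1-h_1)$ is not a.e.\ constant on $S$.

\smallskip
\noindent\emph{The case $d=1$.} Exactly one of three distinct points lies between the other two. Hence $\psi(x)=\E[1/\rho]$, where $\rho=\diam\{x,X_1,X_2\}$. We have $1/\rho=2\int_0^\infty(s-\rho)_+s^{-3}ds$, and $(s-\rho)_+$ is the measure of the set of $y$ for which $[y,y+s]$ contains the three points. Therefore
\[
\psi(x)=2\int_0^\infty J_s(x)\,\frac{ds}{s^3},\qquad J_s(x)=\int_{x-s}^x\mu(S\cap[y,y+s])^2\,dy.
\]
This is finite, as $J_s\le\min(s^3,s)$. On an interval contained in $S$, the derivative
\[
J_s'(x)=\mu(S\cap[x,x+s])^2-\mu(S\cap[x-s,x])^2
\]
is non-increasing, and it is strictly decreasing if $s>\diam(S)$. So $\psi$ is strictly concave on that interval.

\smallskip
\noindent\emph{The case $d\ge2$.} We differentiate along dilations, as in the Derrick and Pohozaev identities for elliptic equations. Let $G\supset S$ be an open ball. We will show that $\psi\in W^{1,1}(G)$ and
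\begin{equation}\label{dil}
\int_Sx\cdot\nabla\psi(x)\,dx=-d\,\theta<0.
\end{equation}
This suffices, because a weak gradient vanishes a.e.\ on any set where the function is constant \cite[Lemma 7.7]{GT}. Below, norms refer to Lebesgue measure, and $C$ denotes constants depending only on $d$ and $G$.

Lemma \ref{lem:geo}, applied to a rescaled copy of $\overline G$, gives $k\in L^{3/2}(G^{d+2})$. So
\[
T(u_0,\dots,u_{d+1})=\int k(x_0,\dots,x_{d+1})\prod_{i=0}^{d+1}u_i(x_i)\,dx_i
\]
is a bounded multilinear form on $L^3(G)$. We claim that, for real $u_i\in C_c^\infty(G)$, every $j$ and every first-order partial derivative $\partial$,
\begin{equation}\label{smooth}
|T(u_0,\dots,\partial u_j,\dots,u_{d+1})|\le C\prod_i\|u_i\|_2.
\end{equation}

Assume this for the moment. Define $\psi_u\in L^{3/2}(G)$ by $\int\psi_uv=\sum_jT(u,\dots,v,\dots,u)$, with $v$ in position $j$. Then $\psi_{\I_S}=\psi$. For $u\in C_c^\infty(G)$, \eqref{smooth} and duality give $\nabla\psi_u\in L^2(G)$. Put $u^t(x)=t^{-d}u(x/t)$ for $t$ near $1$. Since $k$ is homogeneous of degree $-d$, we have $T(u^t,\dots,u^t)=t^{-d}T(u,\dots,u)$. At $t=1$ the derivative of $u^t$ is $-\operatorname{div}(xu)$, so
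\[
\int u(x)\,x\cdot\nabla\psi_u(x)\,dx=-d\,T(u,\dots,u).
\]
Let $u\to\I_S$ in $L^3(G)$ along a sequence in $C_c^\infty(G)$. Then $\psi_u\to\psi$ in $L^{3/2}(G)$. By \eqref{smooth} and multilinearity, the gradients $\nabla\psi_u$ form a Cauchy sequence in $L^2(G)$. Their limit is thus the weak gradient of $\psi$, and \eqref{dil} follows.

It remains to prove \eqref{smooth}, and we may take all $\|u_i\|_2=1$. By \eqref{Y} and Fourier inversion,
\[
T(u_0,\dots,u_{d+1})=(2\pi)^{-d}\,\E\int\hat u_0(-\zeta)\prod_{i=1}^{d+1}\hat u_i(\lambda_i\zeta)\,d\zeta.
\]
Write $\zeta=\rho\omega$ with $\|\omega\|=1$. The derivative multiplies the integrand by a factor of modulus at most $\rho$. The substitution $s_i=\rho\lambda_i$ turns $\rho^d\,d\rho\,d\lambda_1\cdots d\lambda_d$ into $ds_1\cdots ds_{d+1}$. Put $b_{i,\omega}(s)=|\hat u_i(s\omega)|\,\I_{\{s>0\}}$ and $p=(d+2)/(d+1)$. The left side of \eqref{smooth} is then at most
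\[
C\iint b_{0,\omega}\,(b_{1,\omega}*\dots*b_{d+1,\omega})\,ds\,d\omega
\le C\sum_{i=0}^{d+1}\int\|b_{i,\omega}\|_p^{d+2}\,d\omega,
\]
by Young's convolution inequality and the inequality of arithmetic and geometric means.

Fix $i$, write $b=b_{i,\omega}$, and let $A=A(\omega)=1+\int_0^\infty s^{d-1}b(s)^2ds$. Plancherel's theorem in $\R^d$ gives $\int A\,d\omega\le C$. The function $s\mapsto\hat u_i(s\omega)$ is the Fourier transform of the marginal of $u_i$ in the direction $\omega$. That marginal has $L^2$ norm at most $C$ by the Cauchy--Schwarz inequality, so $\|b\|_2\le C$. Hence $\|wb\|_2\le C$, where $w(s)=(1+s^{d-1}/A)^{1/2}$ for $s>0$. Let $r=2(d+2)/d$, so that $1/p=1/2+1/r$ and $(d-1)r/2>1$. By scaling, $\|1/w\|_r^r=CA^{1/(d-1)}$. H\"older's inequality now gives
\[
\|b\|_p^{d+2}\le\big(\|wb\|_2\,\|1/w\|_r\big)^{d+2}\le CA^{d/(2(d-1))}\le CA,
\]
since $d\ge2$ and $A\ge1$. Integrating over $\omega$ proves \eqref{smooth}.
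\end{proof}

\end{document}
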